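\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\calC}{\mathcal C}
\newcommand{\calN}{\mathcal N}
\newcommand{\nctd}{\operatorname{NCTD}}
\newcommand{\vc}{\operatorname{VCdim}}

\title{A Short Proof of the Tight Bounds for\\ Collusion-Free Teaching in Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-clashing teaching dimension ($\nctd$) of a concept class is the number of examples that a teacher needs when collusion with the learner is forbidden.
Khazaliya and Kuske recently determined its largest value for closed neighborhoods in planar graphs: it is two in general, and four if only positive examples are allowed.

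We give short, self-contained proofs of both bounds.
They rest on one observation: when a graph is greedily partitioned into stars, the center of a star needs no example to separate it from the later stars.
With this example saved, it suffices to find a vertex of degree at most five that is surrounded by a chordless cycle in a triangulation.
The discharging argument for the bound of two, and the analysis of outerplanar graphs for the bound of four, are no longer needed.
\end{abstract}

\section{Introduction}

In machine teaching, a learner has to recover a target concept from a few labeled examples picked by a teacher who knows the target.
Without restrictions, the two could simply agree on a code.
The criterion of \citet{GM96} excludes such collusion.
Among the batch models that meet it, \emph{non-clashing teaching}, due to \citet{KSZ19} and \citet{FKSSZ23}, needs the fewest examples.

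To define the model, consider a class $\calC$ of subsets, called \emph{concepts}, of a finite set $\mathcal X$ of \emph{examples}.
An example $x$ is \emph{positive} for a concept $C$ if $x\in C$, and it \emph{distinguishes} $C$ from $C'$ if $x\in C\triangle C'$.
A \emph{non-clashing teaching map} (NCTM) is a map $T\colon\calC\to2^{\mathcal X}$ such that any two distinct concepts $C,C'$ are distinguished by some example in $T(C)\cup T(C')$.
We call $T(C)$ the \emph{teaching set} of $C$, and the largest cardinality of a teaching set the \emph{size} of $T$.
The smallest size of an NCTM is denoted by $\nctd(\calC)$.
If $T$ is also required to be \emph{positive}, meaning that $T(C)\subseteq C$ for all $C$, the smallest size is denoted by $\nctd^+(\calC)$.

\paragraph{Relation to the VC dimension.}
The Vapnik--Chervonenkis dimension $\vc(\calC)$ is the largest cardinality of a set of examples on which the concepts realize all possible labelings.
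\citet{KSZ19} asked whether $\nctd(\calC)\le\vc(\calC)$ always holds.
In a recent preprint, \citet{HS26} answer this negatively with classes of VC dimension $d$ and $\nctd$ of order $d^2$; see also the announcement of \citet{BCIM26}.
This makes it natural to ask which structural properties of a class force the inequality.

\paragraph{Concept classes from graphs.}
\citet{CCMR24} constructed small non-clashing maps for balls in trees, interval graphs and other graph classes, and \citet{GKMR25} studied the complexity of the positive variant for balls.
We consider balls of radius one, that is, the class $\calN_G=\{N[v]:v\in V(G)\}$ of closed neighborhoods of a finite simple graph $G$.
Vertices with equal closed neighborhoods give a single concept.
We write $N(v)=N[v]\setminus\{v\}$.

\paragraph{The planar case.}
For planar $G$, \citet{BKM26} showed that $\nctd(\calN_G)\le5$ and $\nctd^+(\calN_G)\le7$.
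\citet{KK26} obtained the tight bounds of two and four.
They also showed that deciding whether a given subfamily has dimension at most one is NP-complete, a result that we do not revisit.

Their proof of the bound of two repeatedly removes a star $N[v]$ and puts $v$ in the teaching set of every concept centered in this star.
That leaves one example per concept for up to six concepts.
One example is enough for any five concepts, but not for any six.
They therefore prove, by a discharging count over degrees and face lengths, that a planar graph of minimum degree five has a vertex whose neighbors induce exactly $P_5$ or $C_5$, and they give a map for each case.
Their proof of the bound of four is separate.
It builds maps for outerplanar graphs and then modifies them in four steps.

\paragraph{Our results.}
We derive both bounds, at full strength, from one partition of the graph.
The new point is that $v$ is not needed in the teaching set of $N[v]$ itself, because the concepts taught later already carry positive examples outside $N[v]$ (Lemma~\ref{lem:glue}).
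The center can thus spend all its examples on its own neighbors.
As a result, we no longer need any edges to be \emph{present} among these neighbors; we only need chords to be \emph{absent}.
This property survives the deletion of edges, so we may triangulate the graph first, and Euler's formula then gives a suitable vertex directly.

Several ingredients come from \citet{KK26}: the removal of stars with the center as a shared example, the use of an innermost triangle, the map for $C_5$, and the statement on five concepts, for which we give a shorter proof.
They also teach a vertex of degree four by its neighbors in the positive setting, and repair the resulting clashes afterwards.
The facts about triangulations that we use are classical and appear in proofs of F\'ary's theorem; see, e.g., \citet{Wood05} for the innermost triangle.

\paragraph{Organization of the paper.}
Section~\ref{subsec:stars} sets up the partition.
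Sections~\ref{subsec:pos} and~\ref{subsec:gen}, which are independent of each other, prove the bounds of four and two.
Section~\ref{sec:conclusion} contains closing remarks.

\section{Tight Upper Bounds}

Both proofs teach one star at a time, so we start with the two lemmas that they share.

\subsection{Star Partitions}\label{subsec:stars}

A \emph{star partition} of $G$ is a partition $S_1,\dots,S_m$ of $V(G)$, together with \emph{centers} $v_i\in S_i$, such that $S_i=N[v_i]\setminus(S_1\cup\dots\cup S_{i-1})$.
The vertices of $L_i=S_i\setminus\{v_i\}$ are the \emph{leaves} of $S_i$; they may be adjacent to each other.
By definition,
\begin{equation}\label{eq:later}
N[v_i]\cap S_j=\emptyset\qquad\text{whenever } i<j.
\end{equation}
Let $\calN_i=\{N[u]:u\in S_i\}$, where neighborhoods are taken in the whole graph $G$.
The center $v_i$ lies in every concept of $\calN_i$ and, by~\eqref{eq:later}, in no concept of $\calN_j$ for $j>i$.
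In particular, the classes $\calN_i$ partition $\calN_G$.

Call an NCTM $T$ for $\calN_i$ \emph{anchored} if $T(N[v_i])$ contains some vertex of $S_i$, and every other teaching set contains $v_i$.

\begin{lemma}\label{lem:glue}
Anchored NCTMs for $\calN_1,\dots,\calN_m$ together form an NCTM for $\calN_G$.
\end{lemma}

\begin{proof}
Let $C\in\calN_i$ and $C'\in\calN_j$ with $i<j$.
If $C\ne N[v_i]$, then $v_i\in T(C)$ distinguishes them.
Suppose that $C=N[v_i]$.
Since the map for $\calN_j$ is anchored, $T(C')$ contains a vertex of $C'\cap S_j$.
By~\eqref{eq:later}, this vertex is not in $C$.
\end{proof}

Planarity enters only through the next lemma.

\begin{lemma}\label{lem:stars}
Every planar graph $G$ has a star partition in which each $G[L_i]$ is a subgraph of a cycle of length at most five.
\end{lemma}

\begin{proof}
It suffices to find a vertex $v$ such that $G[N(v)]$ is a subgraph of such a cycle, since we can then set $S_1=N[v]$ and continue in $G-N[v]$.
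If $G$ has at most three vertices, any vertex will do.
Otherwise, we may assume that $G$ is a plane triangulation, because a vertex that works after adding edges also works before.

Among the triangles with at least one vertex in their interior (the outer triangle is one), choose a triangle $\Delta$ with the smallest number $k$ of interior vertices.
Together with its interior, $\Delta$ forms a triangulation on $k+3\ge4$ vertices.
Its degrees are at least three and, by Euler's formula, sum to $6k+6$.
The $k$ interior vertices thus have total degree at most $6k-3$, so one of them, $v$, has degree at most five.

The neighbors of $v$, in their order around $v$, form a cycle.
A chord $uw$ of this cycle would give a triangle $vuw$ with a neighbor of $v$ on each side.
This triangle lies in the closed disc bounded by $\Delta$, and $v$ is not interior to it.
It would therefore have at least one and fewer than $k$ interior vertices, contrary to the choice of $\Delta$.
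Hence $G[N(v)]$ is a cycle of length at most five.
\end{proof}

\subsection{Positive Non-Clashing Teaching}\label{subsec:pos}

The positive bound needs no further preparation.

\begin{theorem}[{\citealp[Theorem~1]{KK26}}]\label{thm:pos}
If $G$ is planar, then $\nctd^+(\calN_G)\le4$.
\end{theorem}

\begin{proof}
Take the partition of Lemma~\ref{lem:stars}, fix $i$, and write $v=v_i$ and $L=L_i$.
By Lemma~\ref{lem:glue}, it suffices to give a positive anchored NCTM of size at most four for $\calN_i$.
Let $P(C,C')$ consist of one element of $C\setminus C'$ if there is one, and be empty otherwise.
If $C\neq C'$, then $P(C,C')\cup P(C',C)$ contains an example that distinguishes $C$ from $C'$.

\smallskip\noindent
\textit{Case 1: $|L|\le3$.}
Let $T(C)$ be the union of $\{v\}$ and the sets $P(C,C')$ for the at most three other concepts $C'\in\calN_i$.

\smallskip\noindent
\textit{Case 2: $|L|\ge4$.}
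Let $T(N[v])$ consist of four leaves.
Since $G[L]$ has maximum degree at most two, the closed neighborhood of any leaf misses one of the four, and so is distinguished from $N[v]$.
For every other concept $C\in\calN_i$, choose a leaf $u$ with $C=N[u]$, and let $T(C)$ be the union of $\{v,u\}$ and the sets $P(C,N[w])$ for the at most two leaves $w$ adjacent to $u$.
Two such concepts are distinguished by their chosen leaves if these are nonadjacent, and by the sets $P$ otherwise.
\end{proof}

The bound is attained by the wheel with hub $v$ and a rim of length four \citep{KK26}.
For each rim vertex $u$, the set $N[v]\setminus\{u\}$ is a concept, so a positive NCTM must have $u\in T(N[v])$.

\subsection{General Non-Clashing Teaching}\label{subsec:gen}

We now come to the main theorem.

\begin{theorem}[{\citealp[Theorem~3]{KK26}}]\label{thm:gen}
If $G$ is planar, then $\nctd(\calN_G)\le2$.
\end{theorem}

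We need one more lemma, which was originally proved with a spanning tree of an auxiliary graph.
Say that an example \emph{splits off} a set of concepts if it distinguishes each of them from each of the other concepts of the class.

\begin{lemma}[{\citealp[Lemma~4]{KK26}}]\label{lem:five}
Any class of at most five concepts has an NCTM of size at most one.
\end{lemma}

\begin{proof}
We use induction on the number of concepts; a single concept needs no example.
If an example splits off one concept, assign it to that concept and apply induction to the others.
Otherwise, every example that distinguishes two concepts divides the class into parts of sizes $2+2$ or $2+3$, and so splits off a pair.

Let $x$ split off $\{A,B\}$, and let $y\in A\triangle B$.
Then $y$ splits off a pair containing exactly one of $A$ and $B$, say $\{B,C\}$.
Set
\[
T(A)=\{x\},\qquad T(B)=\{y\},\qquad T(C)=\{x\}.
\]
The first set distinguishes $A$ from every concept but $B$, the second distinguishes $B$ from every concept but $C$, and the third distinguishes $C$ from $B$.
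This settles all pairs that involve $A$ or $B$.

If two concepts are still unassigned, take an example $z$ that distinguishes them.
One of them, $D$, disagrees with $C$ on $z$, and $T(D)=\{z\}$ distinguishes $D$ from both $C$ and the other one.
In either case, one concept $E$ is left, and $T(E)=\{y\}$ distinguishes it from $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Take the partition of Lemma~\ref{lem:stars}, fix $i$, and write $v=v_i$ and $L=L_i$.
By Lemma~\ref{lem:glue}, it suffices to give an anchored NCTM of size at most two for $\calN_i$.

\smallskip\noindent
\textit{Case 1: $|L|\le4$.}
Apply Lemma~\ref{lem:five} to $\calN_i$, and add $v$ to every teaching set.

\smallskip\noindent
\textit{Case 2: $G[L]$ is a spanning subgraph of a path $u_1u_2u_3u_4u_5$.}
No leaf has both $u_1$ and $u_5$ in its closed neighborhood, so $T(N[v])=\{u_1,u_5\}$ distinguishes $N[v]$ from every $N[u_k]$.
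Apply Lemma~\ref{lem:five} to $\{N[u_1],\dots,N[u_5]\}$, and add $v$ to the teaching sets of these concepts.

\smallskip\noindent
\textit{Case 3: $G[L]$ is a cycle $u_1u_2u_3u_4u_5$.}
Set $T(N[v])=\{v\}$ and $T(N[u_k])=\{v,u_{k+2}\}$, with indices modulo five.
The example $u_{k+2}$ lies in $N[v]$, $N[u_{k+1}]$ and $N[u_{k+2}]$, but not in $N[u_k]$.
As $k$ varies, this covers all pairs of the six concepts.

\smallskip
The three cases are exhaustive by Lemma~\ref{lem:stars}, and each map is anchored.
\end{proof}

The bound is attained by two disjoint paths on three vertices.
In a path $abc$, only $c$ distinguishes $N[a]$ from $N[b]$, and only $a$ distinguishes $N[c]$ from $N[b]$.
In an NCTM of size at most one, $T(N[b])$ cannot contain both, so the neighborhood of one end is taught by the opposite end alone.
Take such a concept in each path.
Neither concept contains either of the two examples, so the pair is not distinguished.

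For completeness, we deduce the inequality with the VC dimension.
The case of VC dimension one is well known \citep{Kuh99,DFSZ14}.

\begin{corollary}
If $G$ is planar and $\emptyset\ne\calN\subseteq\calN_G$, then $\nctd(\calN)\le\vc(\calN)$.
\end{corollary}

\begin{proof}
If $\vc(\calN)\ge2$, restrict the map of Theorem~\ref{thm:gen} to $\calN$.
If $\vc(\calN)=0$, there is only one concept.
If $\vc(\calN)=1$, let $\mathcal A$ be a smallest nonempty proper subclass that is split off by an example $x$.
Suppose that an example $y$ distinguishes two members of $\mathcal A$.
By minimality, both labels of $y$ also occur outside $\mathcal A$, so all four labelings of $\{x,y\}$ occur, a contradiction.
Hence $\mathcal A$ consists of one concept.
Assign $x$ to it, and apply induction on $|\calN|$ to the others.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both tight bounds for closed neighborhoods of planar graphs follow from a single star partition, once the center of each star is free to use its examples inside that star.
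Since Lemma~\ref{lem:glue} holds in all graphs, the same proofs apply to every graph, planar or not, that has a partition as in Lemma~\ref{lem:stars}.

Anchored maps may also help to determine the exact values of $\nctd$ and $\nctd^+$ for graphs on other surfaces.
Balls of arbitrary radius in planar graphs seem to require a different idea, since a large ball is not confined to the stars that have already been removed.

\end{document}
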